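# Ergodicity of Large Networks under Information Constraints: The Cost of Stable Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data rate needed to stabilize a network of $N$ nodes when the state of a typical node must remain bounded as $N$ grows. Each node is driven by independent additive noise with a bounded density. The usual capacity bounds discard stable components. We show that in large networks these components can cost a positive number of bits per node.

We prove a lower bound involving all minors of the multi-step Jacobian, for a class that contains linear systems, monotone nonlinear cascades and diagonally dominant cooperative chains. Under mild further conditions on the noise, we then find the exact critical capacity per node for every uniformly bounded family of linear networks that is uniformly stabilizable with full information. When the matrices converge in $*$-moments, it is $\int\log^+|z|\,d\mu$, where $\mu$ is the Brown measure of the limit. This can be positive although every eigenvalue is stable.

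We also find the exact threshold for homogeneous linear cascades with positive gains, perturbed by bounded increasing nonlinearities. Below it, a positive fraction of the nodes is exponentially large in $N$. For fully actuated networks of bounded degree, the same thresholds are reached by local coders with variable-length codes and one private link per actuator.

## I. INTRODUCTION

The data-rate problem asks how many bits per time step a controller must receive in order to stabilize a plant. We treat it for networks, where the stability guarantee should not deteriorate as nodes are added. Consider
$$x_{t+1}=f(x_t,u_t)+w_t, \tag{1}$$
where $x_t=(x_t^1,\dots,x_t^N)\in\mathbb R^N$ collects the states of the nodes, $u_t$ is the control and $w_t$ is the noise.

At time $t$ a coder, knowing $x_0,\dots,x_t$, selects a symbol $q_t$ from a countable alphabet $\mathcal M_t$. The controller computes $u_t$ from $q_0,\dots,q_t$. These measurable maps form a *coding and control policy*. The symbols have lengths $\ell_t(q)$ with $\sum_q2^{-\ell_t(q)}\le1$, and the *rate* of the policy is
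$$C=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\ell_t(q_t).$$
A *fixed-rate channel* has $\mathcal M_t=\{1,\dots,M\}$ and $\ell_t\equiv\log M$, so that $C$ is its capacity. Variable-length prefix codes are also covered.

For one linear system, the critical rate is the sum of the logarithms of the moduli of the unstable eigenvalues. For a family of linear networks with matrices $A_N$, under the boundedness, stabilizability and noise assumptions of Section III, we prove that the critical rate per node is
$$\lim_{n\to\infty}\limsup_{N\to\infty}\frac1{nN}\sum_{i=1}^N\log^+\sigma_i(A_N^n),$$
where the $\sigma_i$ are singular values. The eigenvalue formula corresponds to taking the two limits in the opposite order, and they do not commute. The necessity half of this result follows from a bound that also holds for a class of nonlinear systems.

### A. Notation

Logarithms are to base 2, and $\log^+=\max(\log,0)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm, and we put $|x|_P^2=x^\top Px$. Integrals over the unit circle $\mathbb T$ use the uniform probability measure. The left shift on sequences is $\theta$.

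For a square matrix $A$, let $\Lambda(A)=\sum_i\log^+|\lambda_i(A)|$. For $p,p'\subseteq\{1,\dots,N\}$, the vector $x^p$ consists of the coordinates in $p$, and $G_{p,p'}$ is the submatrix of $G$ with rows $p$ and columns $p'$. Define
$$V(G)=\det(I+G^*G)^{1/2}=\Big(\sum_{|p|=|p'|}|\det G_{p,p'}|^2\Big)^{1/2}. \tag{2}$$
The empty minor is 1, and the second equality is the Cauchy–Binet formula.

Thus $V(G)$ is the Frobenius norm of the map that $G$ induces on the exterior algebra. It follows that $V$ is submultiplicative, and Gelfand's formula gives
$$\Lambda(A)=\lim_n\tfrac1n\log V(A^n)=\inf_n\tfrac1n\log V(A^n).$$
Also $0\le\log V(G)-\sum_i\log^+\sigma_i(G)\le N/2$.

### B. Asymptotic Ergodicity and Scalability

A process with law $\mathbb P$ on sequence space is *asymptotically mean stationary* (AMS) if $\frac1T\sum_{t<T}\mathbb P(\theta^{-t}E)$ converges for every measurable $E$. The limit $Q$ is a stationary probability measure, called the asymptotic mean. The process is *AMS ergodic* if $Q$ is ergodic.

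Now let $N$ range over an infinite set of integers. For each $N$, take a system and a policy, with rate $C_N$.

**Definition 1.** The family of closed loops is

- *scalably tight* if each state process is AMS and the asymptotic means $Q_N$ satisfy
$$\lim_{r\to\infty}\limsup_{N\to\infty}\varepsilon_N(r)=0,\qquad\text{where }\ \varepsilon_N(r)=\frac1N\sum_{i=1}^NQ_N(|x_0^i|>r);$$
- *scalably ergodic* if each state process is AMS ergodic and
$$\sup_N\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\mathbb E|x_t|^2<\infty.$$

The second property implies the first, by Chebyshev's inequality. We prove lower bounds under the weaker property and construct policies with the stronger one.

**Definition 2.** A family of systems has *critical capacity $c^*$ per node* if both of the following hold.

- Every scalably tight family of policies satisfies $\limsup_NC_N/N\ge c^*$.
- For every $c>c^*$, some scalably ergodic family over fixed-rate channels satisfies $\limsup_NC_N/N\le c$.

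### C. Problem Motivation

Garcia, Kawan and Yüksel [1] refine the determinant bound of [2], [3] by splitting off stable coordinates. For $x_{t+1}=f(x_t)+Bu_t+w_t$, their bound has the form
$$\max_p\int\log|\det Df(x)_{p,p}|\,dQ\le C. \tag{3}$$
The idea is that a stable component which drives the rest of the system needs no attention from the coder. Applied repeatedly, this idea assigns no cost to a cascade of stable components. In the following examples the noise is standard Gaussian and $x^0\equiv0$.

**Example 1.** Let
$$x^i_{t+1}=\tfrac12x^i_t+2x^{i-1}_t+u^i_t+w^i_t .$$
All eigenvalues equal $1/2$, and the system is AMS ergodic without control. However, the stationary variance of node $i$ is then at least $4^{i-1}$. By Theorem 3, the critical capacity is exactly one bit per node. The growth responsible for this appears in minors that are not principal.

**Example 2.** Let
$$x^i_{t+1}=\tfrac12x^i_t+\tfrac14\tanh x^i_t+\tfrac34x^{i-1}_t+u^i_t+w^i_t .$$
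Here no minor of the Jacobian exceeds 1, whether principal or not. Nevertheless, Theorem 3 shows that the critical capacity per node is $\int_{\mathbb T}\log^+|\tfrac12+\tfrac34z|\,dz>0$. A sharp bound therefore has to use minors of products of Jacobians.

## II. LITERATURE REVIEW AND INFORMATION REQUIREMENTS FOR NETWORKS

For one linear system, the threshold $\Lambda(A)$ is established in [5], [6]. See [7] for ergodicity and [8] for the exact alphabet size. For nonlinear stochastic systems, determinant bounds were obtained by information-theoretic methods in [3], and by counting control sequences in [1], [2], [4]. Our lower bound develops this counting argument, using fresh noise at the start of each time block in place of the randomness of the initial state. Kawan [9] bounds the rate for hyperbolic sets from below by unstable growth minus entropy. The entropy term reflects folding, which our hypothesis excludes.

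Trade-offs between rate and cost are studied in [10], [11], and recently for nonlinear systems in [12]. They describe one system at a time, through bounds or optimization problems. To our knowledge, the limit of large dimension followed by large cost per node has not been evaluated. Rate regions for a fixed number of subsystems are treated in [13], [14].

Guarantees that are uniform in network size are central to string stability [15] and network coherence [16]. It is well known that eigenvalues describe large non-normal matrices poorly [17], and [18] studies the effect of non-normality on signal transmission through a network. The integrals in our formulas are Mahler measures and Fuglede–Kadison determinants. These also occur as entropies of algebraic dynamical systems [19], [20].

The proofs borrow several tools:

- the sign properties of minors of tridiagonal matrices [23], whose role in nonlinear dynamics is discussed in [24];
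- zooming quantizers [25], with a variant of the error functional of Nair and Evans [5];
- Babai's successive rounding [26] and polynomial approximation of inverses of sparse matrices [27];
- the idea of ordering the nodes of a graph so as to split an entropy into local terms, as in [28].

The identification with the Brown measure [21] rests on a theorem of Haagerup and Schultz [22].

## III. RESULTS

Fix the controls and noise values over $n$ steps, and let $\varphi:\mathbb R^N\to\mathbb R^N$ send the initial state of (1) to the state $n$ steps later. Given $|p|=|p'|$, freeze the initial coordinates outside $p'$. This leaves a map $x^{p'}\mapsto\varphi(x)^p$ of $\mathbb R^{|p|}$ to itself.

**Definition 3.** System (1) is *unfolded* if every such map, for every $n$, is injective on the set where its Jacobian determinant is nonzero.

Lemma 1 will show that the following systems are unfolded.

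- **(a)** Systems in which $f(\cdot,u)$ is affine for every $u$.
- **(b)** *Monotone cascades:* $D_xf$ is everywhere lower bidiagonal, with positive entries on both diagonals.
- **(c)** *Diagonally dominant cooperative chains:* $D_xf$ is everywhere tridiagonal, with positive entries on the three diagonals, and each diagonal entry exceeds the sum of the other entries in its row.

The lower bound needs two assumptions.

- **(i)** The variables $w_t^i$ are i.i.d. and independent of $x_0$. Their law does not depend on $N$ and has a density bounded by $\rho$.
- **(ii)** The map $f$ is Borel and $C^1$ in $x$, and the system is unfolded.

Put $J_t=D_xf(x_t,u_t)$, and let $W(x)$ be the diagonal matrix with entries $1/\big(\pi\rho(1+(x^i)^2)\big)$. When $J_t$ depends on $u_t$, we understand the AMS property to refer to the pair $(x_t,J_t)$. For additive control this makes no difference.

**Theorem 1.** *Assume (i) and (ii). If a policy of rate $C$ makes the closed loop AMS with asymptotic mean $Q$, then for every $n\ge1$,*
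$$\int\log V\big(W(x_n)J_{n-1}\cdots J_0\big)\,dQ\le(n+1)C+2N. \tag{4}$$
*Consequently, if a family of such systems has uniformly bounded Jacobians, then every scalably tight family of policies satisfies*
$$\lim_{n\to\infty}\limsup_{N\to\infty}\frac1{nN}\int\log V(J_{n-1}\cdots J_0)\,dQ_N\le\limsup_{N\to\infty}\frac{C_N}N. \tag{5}$$

**Remark 1.** For one system with bounded Jacobians, the proof gives $\lim_n\frac1n\int\log V(J_{n-1}\cdots J_0)\,dQ\le C$. The left side is the mean sum of the positive Lyapunov exponents. In classes (b) and (c) all minors are nonnegative, so $V(J_{n-1}\cdots J_0)\ge\prod_t\det(J_t)_{p,p}$. Hence Theorem 1 contains (3) for these systems.

**Remark 2.** Some structural hypothesis is needed. With standard Gaussian noise, the system $x_{t+1}=\gamma\sin x_t+w_t$ is AMS ergodic at rate zero, while its Lyapunov exponent tends to infinity with $\gamma$.

Likewise, (3) is stated in [1] without a triangularity assumption, and it fails in that generality. The matrix
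$$\begin{pmatrix}3&-2\\4&-5/2\end{pmatrix}$$
has eigenvalues of modulus $2^{-1/2}$. With Gaussian noise, zero control therefore gives AMS ergodicity over a one-bit channel, yet $p=\{1\}$ gives $\log3$ in (3). The examples in [1] are triangular, and this counterexample does not concern them.

We next consider linear networks
$$x_{t+1}=A_Nx_t+B_Nu_t+w_t \tag{6}$$
under the following further assumptions.

- **(iii)** The noise density is continuous and positive, with mean zero, variance $\sigma^2$ and finite fourth moment. Also $\mathbb E|x_0|^4<\infty$.
- **(iv)** There is $L\ge1$ with $\|A_N\|\le L$ for all $N$.
- **(v)** There are a constant $\kappa$ and matrices $K_N$ with $\sum_{t\ge0}\|(A_N+B_NK_N)^t\|_F^2\le\kappa N$ for all $N$.

Assumption (v) says that state feedback with unlimited communication can keep the variance per node bounded. It holds with $\kappa=1$ when $B_N=I$. Define
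$$h=\lim_{n\to\infty}\limsup_{N\to\infty}\frac1{nN}\log V(A_N^n). \tag{7}$$
The limits over $n$ in (5) and (7) exist by subadditivity.

The sequence $A_N$ *converges in $*$-moments* if $\frac1N\operatorname{tr}$ of every word in $A_N$ and $A_N^\top$ converges. Under (iv), the limits are the $*$-moments of an element $\mathbf a$ of a $\mathrm{II}_1$ factor with trace $\tau$. The *Brown measure* of $\mathbf a$ is the unique compactly supported probability measure $\mu$ on $\mathbb C$ such that $\int\log|z-\lambda|\,d\mu(\lambda)=\tau(\log|z-\mathbf a|)$ for all $z$ [21].

**Theorem 2.** *Under (i) and (iii)–(v), the networks (6) have critical capacity $h$ per node. The lower bound needs only (i) and (iv). If $A_N$ converges in $*$-moments and $\mu$ is the Brown measure of the limit, then*
$$h=\int\log^+|z|\,d\mu(z). \tag{8}$$

**Remark 3.** We always have $h\ge\limsup_N\Lambda(A_N)/N$, with equality for normal matrices. For strings the difference is explicit. Consider identical vector-valued blocks
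$$x^i_{t+1}=A_0x^i_t+b_0c_0^\top x^{i-1}_t+u^i_t+w^i_t,$$
and let $G_0(z)=c_0^\top(zI-A_0)^{-1}b_0$ be the transfer function from one block to the next. Section IV-E shows that the critical capacity per block is
$$\Lambda(A_0)+\int_{\mathbb T}\log^+|G_0(z)|\,dz. \tag{9}$$
The first term is the value predicted by splitting. The second is the normalized area of the Bode magnitude plot above 0 dB. Thus splitting gives the right answer exactly when the string stability condition $|G_0|\le1$ holds on $\mathbb T$.

Theorem 1 also yields exact thresholds for nonlinear systems. Let $a,b>0$ and consider
$$x^i_{t+1}=ax^i_t+bx^{i-1}_t+g^i(x^i_t,x^{i-1}_t)+u^i_t+w^i_t,\qquad x^0\equiv0. \tag{10}$$

**Theorem 3.** *Assume (i) and (iii). Suppose that the functions $g^i$ are $C^1$, nondecreasing in each argument, and bounded in absolute value by a constant $\gamma$ independent of $i$ and $N$. Then (10) has critical capacity*
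$$h(a,b)=\int_{\mathbb T}\log^+|a+bz|\,dz$$
*per node. Moreover, for each $c<h(a,b)$ there is $\delta>0$ such that, for all large $N$, every policy of rate at most $cN$ that makes the state AMS satisfies*
$$\frac1N\sum_{i=1}^NQ_N\big(|x^i_0|>2^{\delta N}\big)\ge\delta .$$

**Remark 4.** For fixed $N$, Lemma 4 below shows that any fixed-rate channel of capacity above $N\log^+a$ can make (10) AMS ergodic. By (9), we have $h(a,b)>\log^+a$ exactly when $b>|1-a|$. At rates per node between these two values, ergodicity is possible, but only with exponentially large states.

Our last result shows that neither a central coder nor a central controller is needed. We say that $A_N$ *lives on* a graph if its off-diagonal entries vanish between nonadjacent nodes.

**Theorem 4.** *Consider either the cascades of Theorem 3, or the networks of Theorem 2 with $B_N=I$ and with $A_N$ living on graphs of uniformly bounded degree. Let $c$ exceed the critical capacity per node. Then there are $n$ and $R$, independent of $N$, and a scalably ergodic family of policies with $\limsup_NC_N/N\le c$, of the following form.*

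- *At times divisible by $n$, node $i$ computes an integer from the current states within graph distance $R$. It sends this integer to its own actuator, using a variable-length binary prefix code.*
- *Actuator $i$ applies a fixed multiple of that integer and receives no other information.*
- *At all other times nothing is sent and the control is zero.*

The coefficients of these policies are computed offline from $A_N$. The graphs may be expanders, which cannot be cut into bounded clusters by removing a small fraction of the edges.

## IV. PROOFS

We first prove the lower bound. We then construct a fixed-rate policy, which gives Theorems 2 and 3, and finally a local policy.

### A. Minors and Unfolded Systems

**Lemma 1.** *Systems in classes (a), (b) and (c) are unfolded. In class (b), every minor of $J_{n-1}\cdots J_0$ is a polynomial with nonnegative coefficients in the entries of the factors.*

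*Proof.* In class (a), the maps of Definition 3 are affine, so the claim is clear.

Let $G$ be tridiagonal, and take $p=\{i_1<\dots<i_k\}$ and $p'=\{j_1<\dots<j_k\}$. Suppose that $i_s>j_s$ for some $s$. Then $i_l-j_m\ge2$ whenever $l\ge s\ge m$ and $l\ne m$. So $G_{p,p'}$ is block triangular, with diagonal blocks in the positions before $s$, at $s$, and after $s$. The case $i_s<j_s$ is symmetric.

By induction, $\det G_{p,p'}$ is a product of principal minors and of the entries $G_{i_sj_s}$ with $i_s\ne j_s$. In class (b), principal minors are products of diagonal entries. In class (c), they are positive by diagonal dominance. So within either class, each minor is either zero for all matrices or positive for all matrices. By Cauchy–Binet, the same holds for each minor of a product of $n$ matrices from the class. This also proves the last assertion.

Now take two trajectories $x_t,\tilde x_t$ with the same controls and noise. Then
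$$x_n-\tilde x_n=\bar J_{n-1}\cdots\bar J_0(x_0-\tilde x_0),\qquad \bar J_t=\int_0^1D_xf\big(sx_t+(1-s)\tilde x_t,u_t\big)\,ds .$$
Each $\bar J_t$ satisfies the inequalities that define the class. If the $(p,p')$ minor of $D\varphi$ is nonzero somewhere, then $(\bar J_{n-1}\cdots\bar J_0)_{p,p'}$ is therefore invertible. So if $x_0-\tilde x_0$ is supported in $p'$ and $x_n^p=\tilde x_n^p$, then $x_0=\tilde x_0$. ∎

**Lemma 2.** *Let $L\ge1$ and $\|G\|\le L^n$. For all $x\in\mathbb R^N$ and $r>0$,*
$$\log V(G)\le\log V(W(x)G)+N\log^+\big(\pi\rho(1+r^2)\big)+n\log(2L)\,\big|\{i:|x^i|>r\}\big| .$$

*Proof.* Let $p_0=\{i:|x^i|\le r\}$. The Fischer and Hadamard inequalities give
$$V(G)^2=\det(I+GG^\top)\le\det\big((I+GG^\top)_{p_0,p_0}\big)\,(1+L^{2n})^{N-|p_0|}.$$
The determinant on the right is the sum of $(\det G_{p,p'})^2$ over $p\subseteq p_0$ and all $p'$ of the same size. For such $p$,
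$$|\det G_{p,p'}|\le\max\{1,\pi\rho(1+r^2)\}^N\,|\det(W(x)G)_{p,p'}| .$$
Now use (2) and $1+L^{2n}\le(2L)^{2n}$. ∎

### B. Proof of Theorem 1

We may assume $C<\infty$. For $t\ge1$ put
$$G_t=J_{t+n-1}\cdots J_t,\qquad Z_t=4^{-N}V\big(W(x_{t+n})G_t\big).$$
Let $\mathcal F_t$ be the $\sigma$-algebra generated by $x_0,w_0,\dots,w_{t-1}$.

**Step 1: a fixed control sequence.** Suppose first that the controls are deterministic. We claim that
$$\mathbb E[Z_t\mid\mathcal F_{t-1}]\le1. \tag{11}$$

Fix $|p|=|p'|=k\ge1$. Condition on $\mathcal F_{t-1}$, on $w_t,\dots,w_{t+n-1}$, and on the coordinates of $w_{t-1}$ outside $p'$. Then $y=x_t^{p'}$ has a density bounded by $\rho^k$. Moreover $x_{t+n}^p=\Phi(y)$ for one of the maps $\Phi$ of Definition 3, and $D\Phi(y)=(G_t)_{p,p'}$.

The conditional expectation of $|\det(W(x_{t+n})G_t)_{p,p'}|$ is therefore at most
$$\rho^k\int_{\mathbb R^k}|\det D\Phi(y)|\prod_{i\in p}\frac{1}{\pi\rho(1+\Phi^i(y)^2)}\,dy\le\Big(\int_{\mathbb R}\frac{ds}{\pi(1+s^2)}\Big)^k=1 .$$
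Here we changed variables on the open set $\{\det D\Phi\ne0\}$, where $\Phi$ is injective. By (2), $V$ is at most the sum of the absolute values of all minors. Counting the empty one, there are $\binom{2N}N\le4^N$ minors. This proves (11).

For $j\in\{0,\dots,n\}$, let $\Pi_{T,j}$ be the product of the $Z_t$ over $1\le t\le T-n$ with $t\equiv j\pmod{n+1}$. Each $Z_t$ is $\mathcal F_{t+n}$-measurable, so repeated use of (11) gives $\mathbb E\,\Pi_{T,j}\le1$.

**Step 2: the closed loop.** Each word $\mathbf q=(q_0,\dots,q_{T-1})$ determines a control sequence. On the event that $\mathbf q$ is sent, the closed-loop trajectory up to time $T$ equals the trajectory under that sequence. Write $\ell(\mathbf q)=\sum_{t<T}\ell_t(q_t)$. Summing over words and applying Step 1 to each, we find in closed loop that
$$\mathbb E\big[2^{-\ell(\mathbf q)}\Pi_{T,j}\big]\le\sum_{\mathbf q}2^{-\ell(\mathbf q)}\le1 .$$
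Since $Z_t\ge4^{-N}$, Jensen's inequality applies and gives $\mathbb E\log\Pi_{T,j}\le\mathbb E\,\ell(\mathbf q)$. Summing over $j$,
$$\sum_{t=1}^{T-n}\mathbb E\log V\big(W(x_{t+n})G_t\big)\le(n+1)\,\mathbb E\,\ell(\mathbf q)+2NT .$$
The function $\log V$ is nonnegative. Truncate it at a constant, divide by $T$ and use the AMS property. Removing the truncation by monotone convergence gives (4).

**Step 3: large networks.** Suppose $\|J_t\|\le L$ with $L\ge1$, and let $G=J_{n-1}\cdots J_0$. Lemma 2 and (4) give, for all $n$, $N$ and $r$,
$$\frac1{nN}\int\log V(G)\,dQ_N\le\frac{n+1}n\cdot\frac{C_N}N+\frac{2+\log^+(\pi\rho(1+r^2))}n+\varepsilon_N(r)\log(2L). \tag{12}$$
Letting $N$, $n$ and $r$ tend to infinity, in this order, proves (5). Keeping $N$ fixed gives the statement in Remark 1. ∎

### C. A Fixed-Rate Policy

Both of our constructions work in blocks of $n$ steps. Write $\mathbf w_k=(w_{kn},\dots,w_{kn+n-1})$.

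**Lemma 3.** *Let $X_{k+1}=\Psi(X_k,\mathbf w_k)$, with $X_0$ independent of the noise, and suppose that $(x_{kn},\dots,x_{kn+n-1})$ is a fixed function of $(X_k,\mathbf w_k)$. Suppose that the law of $X_k$ converges in total variation to the same limit from every initial point. Then the state process is AMS ergodic.*

*Proof.* The Markov chain $(X_k,\mathbf w_k)$ has the same convergence property, so its stationary version is ergodic. Hence the law of $\theta^{kn}x$ converges in total variation to a measure $\tilde Q$ that is invariant and ergodic for $\theta^n$. The process is then AMS with mean $Q=\frac1n\sum_{j<n}\tilde Q\circ\theta^{-j}$. A $\theta$-invariant event has the same probability under $Q$ and $\tilde Q$, and this probability is 0 or 1. ∎

**Lemma 4.** *Consider $x_{t+1}=Ax_t+Bu_t+g(x_t)+w_t$ under (i), (iii) and (iv). Suppose either that $g=0$ and (v) holds, or that $B=I$ and $g$ is Borel with $|g^i|\le\gamma$ for all $i$. If*
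$$M^n\ge2^{5N}V(A^n),$$
*then some policy over the fixed-rate channel with $M$ symbols makes the state AMS ergodic and satisfies*
$$\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\mathbb E|x_t|^2\le D .$$
*The constant $D$ depends only on $n$, $L$, $\kappa$, $\gamma$ and the noise law.*

*Proof.* In the first case put $\gamma=0$, and in the second put $\kappa=1$.

**Step 1: a gain and a norm.** Put $P_0=I$ and define $P_{j+1}$ by
$$|x|_{P_{j+1}}^2=|x|^2+\min_u|Ax+Bu|_{P_j}^2 .$$
By induction, the $P_j$ increase and are bounded by $\sum_{t\ge0}(F^t)^\top F^t$, where $F=A+BK_N$. Their limit $P\succeq I$ is a fixed point of the recursion, and $\operatorname{tr}P\le\kappa N$.

Choose $K$ so that $-BKx$ is the $P$-orthogonal projection of $Ax$ onto the range of $B$. Then, for all $x$ and $u$,
$$|x|^2+|Ax+Bu|_P^2=|x|_P^2+|B(u-Kx)|_P^2,\qquad |BKx|_P\le|Ax|_P . \tag{13}$$
In particular, $A+BK$ is a strict contraction for $|\cdot|_P$. When $B=I$, we have $P=I$ and $K=-A$.

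Define
$$S=I+\frac1{2\kappa}\sum_{j\ge0}(2L)^{-2j}(A^j)^\top PA^j,\qquad \|x\|_*=\frac{|x|_S}{\sqrt N}.$$
Direct estimates give
$$S\succeq I,\qquad\operatorname{tr}S\le2N,\qquad P\preceq2\kappa S,\qquad\|Ax\|_*\le2L\|x\|_* . \tag{14}$$
When $B=I$ we also have $S\preceq2I$. So $\|g\|_*\le2\gamma$ in both cases. Independence of the noise coordinates gives
$$\mathbb E(w_t^\top Sw_t)^2\le\big(3\sigma^4+\mathbb E(w_t^1)^4\big)(\operatorname{tr}S)^2 .$$
Hence $\mathbb E\|w_t\|_*^4$ is bounded independently of $N$.

**Step 2: the codebook.** Let $\mathbb B_*$ be the closed unit ball of $\|\cdot\|_*$, and let $\mathbb B\supseteq\mathbb B_*$ be the Euclidean ball of radius $\sqrt N$. Put $\mathcal E=A^n\mathbb B_*+\mathbb B_*$. Choose a maximal set $\mathcal C\subseteq\mathcal E$ that contains 0 and has pairwise $\|\cdot\|_*$-distances at least $1/2$. Every point of $\mathcal E$ is then within $1/2$ of $\mathcal C$.

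The translates of $\frac14\mathbb B_*$ by the points of $\mathcal C$ have disjoint interiors. They lie in
$$A^n\mathbb B+2\mathbb B\subseteq3\big(I+A^n(A^n)^\top\big)^{1/2}\mathbb B .$$
Since $\det S\le(\operatorname{tr}S/N)^N\le2^N$, comparing volumes gives $|\mathcal C|\le(12\sqrt2)^NV(A^n)$. Thus $|\mathcal C|+1\le M^n$.

**Step 3: the policy.** Coder and controller share an estimate $\hat x_t$ and a scale $\Delta_k\ge1$, starting from $\hat x_0=0$ and $\Delta_0=1$. The control is $u_t=K\hat x_t$. Put
$$e_t=x_t-\hat x_t,\qquad\zeta_k=e_{kn},\qquad\lambda=(2L)^n,\qquad\Gamma=8\lambda^2 .$$
At time $kn$ the coder acts as follows.

- If $\zeta_k\in\Delta_k\mathcal E$, it selects a nearest point $\hat\zeta_k\in\Delta_k\mathcal C$, with a fixed rule for ties, and sets $\Delta_{k+1}=\max(1,\Delta_k/2)$.
- Otherwise it declares an overflow, and sets $\hat\zeta_k=0$ and $\Delta_{k+1}=\Gamma\Delta_k$.

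The outcome is sent during the $n$ steps of the block. The estimate evolves by $\hat x_{t+1}=A\hat x_t+Bu_t$, with two additions at time $(k+1)n$. First, $A^n\hat\zeta_k$ is added. Second, if the result lies in $\mathbb B_*$, it is replaced by 0.

With $y_k=\zeta_k-\hat\zeta_k$, we obtain
$$\zeta_{k+1}=A^ny_k+\omega_k,\qquad\|\omega_k\|_*\le\xi_k:=1+\lambda\sum_{j<n}\big(2\gamma+\|w_{kn+j}\|_*\big).$$
The $\xi_k$ are identically distributed, and $\mathbb E\xi_k^4$ is bounded independently of $N$.

**Step 4: second moments.** Define
$$H_k=\begin{cases}\Delta_{k+1}&\text{if }\|y_k\|_*\le\Delta_{k+1},\\[2pt] 2\Gamma\|y_k\|_*^2/\Delta_{k+1}&\text{otherwise.}\end{cases}$$
Then $H_k\ge\max(\Delta_{k+1},\|y_k\|_*)$. We claim that
$$H_{k+1}\le\tfrac12H_k+\Gamma\xi_k^2. \tag{15}$$

Write $\Delta=\Delta_{k+1}$. If $\zeta_{k+1}$ causes no overflow, then $\|y_{k+1}\|_*\le\Delta/2$. So $H_{k+1}=\max(1,\Delta/2)$, and (15) holds.

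If it causes an overflow, then $s=\max(\|y_k\|_*,\xi_k)$ exceeds $\Delta$, by the definition of $\mathcal E$. Also $\|y_{k+1}\|_*\le2\lambda s$. Therefore
$$H_{k+1}\le\max\big(\Gamma\Delta,\ 8\lambda^2s^2/\Delta\big)=\Gamma s^2/\Delta .$$
The last quantity equals $H_k/2$ if $s=\|y_k\|_*$, and it is at most $\Gamma\xi_k^2$ if $s=\xi_k$. This proves (15).

We have $\mathbb EH_0^2<\infty$ by (iii). Minkowski's inequality and (15) then give $\limsup_k\mathbb EH_k^2\le4\Gamma^2\,\mathbb E\xi_0^4$. Moreover,
$$\|\zeta_{k+1}\|_*\le\lambda H_k+\xi_k,\qquad\|e_{kn+j}\|_*\le\lambda\|\zeta_k\|_*+\xi_k\quad(0\le j<n).$$
So $\limsup_t\mathbb E\|e_t\|_*^2$ is bounded independently of $N$. By (14), the same holds for $\limsup_t\frac1N\mathbb E|Ae_t|_P^2$.

If $B=I$, then $x_{t+1}=Ae_t+g(x_t)+w_t$, and the required bound follows. If $g=0$, then (13) gives
$$\mathbb E|x_t|^2+\mathbb E|x_{t+1}|_P^2\le\mathbb E|x_t|_P^2+\mathbb E|Ae_t|_P^2+\sigma^2\kappa N,$$
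and the bound follows by summing over $t$.

**Step 5: ergodicity.** Now fix $N$. The process $X_k=(\zeta_k,\hat x_{kn},\Delta_k)$ has the form required in Lemma 3.

From any initial point, (15) bounds the expectations of $|\zeta_k|$, $|\hat\zeta_k|$ and $\Delta_k$ uniformly in $k$. Since $A+BK$ contracts $|\cdot|_P$, the expectation of $|\hat x_{kn}|$ is bounded too. Thus the chain is bounded in probability.

Let $U=\{\zeta:\|\zeta\|_*<1/4\}$. The last two components of $X_{k+1}$ are determined by $X_k$. The first is $w_{kn+n-1}$ plus a term that is bounded whenever $X_k$ and the earlier noises of the block are bounded. By (iii), $\zeta_{k+1}$ therefore has a conditional density bounded below on $U$, uniformly for $X_k$ in a bounded set.

While $\zeta_k$ remains in $U$, there is no overflow and $\hat\zeta_k=0$. The scale then decreases to 1, and the estimate contracts until it is replaced by 0. Hence, for every compact set and every sufficiently large $m$, there is $\epsilon>0$ such that the $m$-step transition law from any point of that set dominates
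$$\epsilon\,\mathrm{Leb}|_U\otimes\delta_0\otimes\delta_1 .$$
So compact sets are small, the chain is aperiodic, and the state $(0,0,1)$ is reachable.

A chain with these properties that is bounded in probability is positive Harris recurrent, and it converges in total variation to its invariant law from every initial point [29, Theorems 6.2.5 and 18.0.2]. Lemma 3 completes the proof. ∎

### D. Proof of Theorem 2

Linear systems are unfolded, so (5) gives the lower bound $h$.

For the upper bound, fix $n$ and apply Lemma 4 with $M_N=\lceil(2^{5N}V(A_N^n))^{1/n}\rceil$. The resulting family is scalably ergodic, and
$$\limsup_N\frac{\log M_N}N\le\limsup_N\frac{\log V(A_N^n)}{nN}+\frac5n .$$
The right side tends to $h$ as $n\to\infty$.

It remains to prove (8). Put $\mathbf b_n=((\mathbf a^*)^n\mathbf a^n)^{1/(2n)}$. Convergence in $*$-moments and polynomial approximation give
$$\lim_N\frac{\log V(A_N^n)}{nN}=\frac1{2n}\tau\big(\log(1+\mathbf b_n^{2n})\big).$$
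This differs from $\tau(\log^+\mathbf b_n)$ by at most $1/(2n)$.

Haagerup and Schultz [22, Theorem 8.1] prove that, for every element $\mathbf a$ of a $\mathrm{II}_1$ factor, $\mathbf b_n$ converges strongly to a positive operator $\mathbf b$ satisfying
$$\tau(1_{[0,r]}(\mathbf b))=\mu(\{|z|\le r\})\qquad\text{for all }r>0 .$$
The $\mathbf b_n$ are uniformly bounded, so $\tau(\log^+\mathbf b_n)\to\tau(\log^+\mathbf b)=\int\log^+|z|\,d\mu$. ∎

### E. Strings and the Proof of Theorem 3

We first derive (9). Let $A$ be the matrix of a string of $k$ blocks. Let $\tilde A$ be the matrix of the ring obtained by feeding the last block into the first. Both have norm at most $L=\max(1,\|A_0\|+\|b_0c_0^\top\|)$.

The difference $A-\tilde A$ has rank at most 1, so $A^n-\tilde A^n$ has rank at most $n$. The singular values of the two powers therefore interlace with an index shift of $n$. Each singular value contributes between 0 and $n\log(2L)$ to $\log V$. The discrete Fourier transform block-diagonalizes $\tilde A$, and so
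$$\Big|\log V(A^n)-\sum_{\omega^k=1}\log V\big((A_0+\omega b_0c_0^\top)^n\big)\Big|\le n^2\log(2L). \tag{16}$$

Divide by $nk$, let $k\to\infty$, and then let $n\to\infty$. By Theorem 2, bounded convergence and Jensen's formula, the critical capacity per block is
$$\int_{\mathbb T}\Lambda(A_0+\omega b_0c_0^\top)\,d\omega=\int_{\mathbb T}\int_{\mathbb T}\log\big|\det(zI-A_0)\,(1-\omega G_0(z))\big|\,dz\,d\omega .$$
Applying Jensen's formula to each of the two factors gives (9).

*Proof of Theorem 3.* Let $A$ be the linear part of (10), and put $L=\max(1,a+b)$. The computation above shows that (7) equals $h(a,b)$. The upper bound follows from the second case of Lemma 4, as in Section IV-D.

The system belongs to class (b), and $J_t\ge A$ entrywise. By Lemma 1, each minor of $J_{n-1}\cdots J_0$ is at least the corresponding minor of $A^n$, which is nonnegative. Since $W$ is diagonal and positive,
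$$V\big(W(x_n)J_{n-1}\cdots J_0\big)\ge V\big(W(x_n)A^n\big).$$
So (4) and Lemma 2 give (12) with $G=A^n$. This proves the lower bound.

For the last assertion, (16) yields
$$\frac{\log V(A^n)}{nN}\ge\frac1N\sum_{\omega^N=1}\log^+|a+b\omega|-\frac nN\log(2L).$$
Take $n=\lceil\sqrt\delta N\rceil$ and $r=2^{\delta N}$ in (12). Uniformly over policies of rate at most $cN$ that make the state AMS, we get
$$\varepsilon_N(2^{\delta N})\log(2L)\ge h(a,b)-c-\sqrt\delta\,\big(2+\log(2L)\big)-o(1)$$
as $N\to\infty$. For small $\delta$ and large $N$, the right side exceeds $\delta\log(2L)$. ∎

### F. Proof of Theorem 4

The main step is to round a vector to a rectangular lattice by a local rule. The error must be small in a prescribed norm, and the density of the lattice must be controlled by the determinant of that norm.

**Lemma 5.** *Consider a graph with $N$ nodes and degrees at most $d$. Let $S$ be symmetric with $I\preceq S\preceq\beta I$, and suppose that $S_{ij}=0$ when $i$ and $j$ are more than $r_0$ apart. Then there are numbers $\delta_i\in(0,1]$ and a Borel map $z\mapsto u(z)\in\prod_i\delta_i\mathbb Z$ such that*
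$$\prod_i\delta_i^{-2}\le\det S,\qquad|z+u(z)|_S^2\le2N\quad\text{for all }z\in\mathbb R^N .$$
*Moreover, $u^i(z)$ depends only on the coordinates of $z$ within distance $R_0$ of $i$, where $R_0$ depends only on $d$, $\beta$ and $r_0$.*

*Proof.* Choose a polynomial $\chi$ with $|\chi(s)-1/s|\le1/(4\beta)$ on $[1,\beta]$. Color the nodes greedily so that distinct nodes of the same color are more than $r_0\deg\chi$ apart. The number $m$ of colors is bounded in terms of $d$, $\beta$ and $r_0$.

Let $p_1,\dots,p_m$ be the color classes, and put $F_k=p_k\cup\dots\cup p_m$. Write $S_k=S_{F_k,F_k}$ and $\Sigma_k=(S_k^{-1})_{p_k,p_k}$. Let $T_k$ consist of the rows $p_k$ of $S_k^{-1}S_{F_k,F_k^c}$.

If $e$ is a centered Gaussian vector with covariance $S^{-1}$, then $e^{p_k}$, given $e^{F_k^c}$, has mean $-T_ke^{F_k^c}$ and covariance $\Sigma_k$. Factoring its density into these conditional densities shows that, for all $e\in\mathbb R^N$,
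$$|e|_S^2=\sum_k\big|e^{p_k}+T_ke^{F_k^c}\big|_{\Sigma_k^{-1}}^2,\qquad\det S^{-1}=\prod_k\det\Sigma_k . \tag{17}$$

For $i\in p_k$ put $\delta_i^2=(\Sigma_k)_{ii}\in[1/\beta,1]$. Hadamard's inequality and (17) give $\prod_i\delta_i^{-2}\le\det S$.

By the choice of coloring, $\chi(S_k)_{p_k,p_k}$ is diagonal. It lies within $1/(4\beta)$ of $\Sigma_k$ in operator norm. Hence $\Sigma_k$ lies within $1/(2\beta)$ of its own diagonal, and
$$\Sigma_k\succeq\tfrac12\operatorname{diag}(\delta_i^2:i\in p_k). \tag{18}$$

Next replace $S_k^{-1}$ in the definition of $T_k$ by a second polynomial in $S_k$. Choose it so that the resulting matrices $\tilde T_k$ satisfy
$$\|T_k-\tilde T_k\|\le\frac1{2\sqrt{m\beta}} .$$
The degree needed depends only on $m$ and $\beta$. So each $\tilde T_k$ couples only nodes at bounded distance.

Define $u$ and $e=z+u$ on $p_1,\dots,p_m$ in turn. For $i\in p_k$, choose $u^i\in\delta_i\mathbb Z$ by rounding, so that
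$$\big|z^i+u^i+(\tilde T_ke^{F_k^c})^i\big|\le\delta_i/2 .$$
There are $m$ rounds, each of bounded range, so this rule is local.

Finally, (17), (18), the bound $\Sigma_k^{-1}\preceq\beta I$ and the triangle inequality give
$$|e|_S\le\sqrt{N/2}+\sqrt{m\beta}\,\max_k\|T_k-\tilde T_k\|\,|e|\le\sqrt{N/2}+\tfrac12|e|_S .$$
Hence $|e|_S^2\le2N$. ∎

*Proof of Theorem 4.* In both cases the system is $x_{t+1}=Ax_t+g(x_t)+u_t+w_t$ with $|g^i|\le\gamma$, and the critical capacity is (7). Fix $n$ and apply Lemma 5 to
$$S=I+(A^n)^\top A^n,\qquad\beta=1+L^{2n},\qquad r_0=2n .$$
Put $\Delta=nL^n(\sigma+\gamma)$. At times divisible by $n$, apply $u_t=\Delta\,u(Ax_t/\Delta)$. At all other times apply zero. Then $u_t^i=\Delta\delta_ik_i$, where the integer $k_i$ depends only on the states within distance $R=R_0+1$ of node $i$.

**Stability.** At a control time $t$, the vector $e=Ax_t+u_t$ satisfies
$$|e|^2+|A^ne|^2\le2N\Delta^2, \tag{19}$$
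whatever the value of $x_t$. For $1\le j\le n$,
$$x_{t+j}=A^{j-1}e+\sum_{l<j}A^{j-1-l}\big(g(x_{t+l})+w_{t+l}\big).$$
So $\frac1N\mathbb E|x_s|^2$ is bounded uniformly in $N$ and in $s\ge1$.

By the same formula and (iii), for fixed $N$ the conditional density of $x_{t+n}$ is bounded below on the unit ball, uniformly in $x_t$. This is Doeblin's condition, so Lemma 3 applies with $X_k=x_{kn}$. The family is scalably ergodic.

**Rate.** Since $\sum_{k\in\mathbb Z}\delta_i/(1+\delta_i^2k^2)\le1+\pi<8$, Kraft's inequality provides a binary prefix code in which the integer $k$ has length at most
$$\log(1/\delta_i)+\log(1+\delta_i^2k^2)+4 .$$

At each control time after the first, $Ax_t$ is $A^n$ times the previous $e$, plus a term of $L^2$ norm at most $\Delta\sqrt N$. With (19), this gives
$$\mathbb E|u_t|^2\le(2\sqrt2+1)^2N\Delta^2<15N\Delta^2 .$$
By concavity of the logarithm, the expected total length of the $N$ messages is at most
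$$\tfrac12\log\det S+N\log16+4N=\log V(A^n)+8N .$$
The messages at time 0 have finite expected length and do not affect the rate. Hence
$$\frac{C_N}N\le\frac{\log V(A_N^n)}{nN}+\frac8n .$$
By (7), the upper limit over $N$ is below $c$ when $n$ is large. ∎

## V. CONCLUSIONS

If stability must hold uniformly in the size of a network, stable components cannot in general be discarded one at a time. For uniformly bounded, uniformly stabilizable linear networks, under our noise assumptions, the critical capacity per node is (7). When the network has a limit in $*$-moments, this is the usual data-rate formula with the Brown measure in place of the eigenvalue distribution. For a string of identical blocks, the extra cost is the area of the Bode plot above 0 dB. On fully actuated networks of bounded degree, local coding with private links has the same threshold.

Three questions remain open here. First, the local policy uses variable-length codes, and we do not know whether fixed-rate private links reach the same threshold on all graphs of bounded degree. Second, for general unfolded nonlinear systems we have only the lower bound of Theorem 1, since the matching construction covers only the cascades (10). Third, for systems that fold, one expects an entropy correction to (5), in the spirit of [9].
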